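# Tight Safe-Arm and Short-Horizon Regret Bounds for Batched Linear Bandits with Few-Bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic linear bandits with $K$ fixed arms in $\mathbb R^d$, where each batch of $B$ rewards is seen by a memoryless agent who returns $q$ bits. For $q=1$, recent work proved a regret lower bound of order $\min\{T,\,B\log K+\sqrt{dT\log K}\}$ and left open whether it is always attainable. We show that it is not, and we determine the correct rate at short horizons. The main step is a tight analysis of safe-arm identification. For $\log d\le q\ll\log K\ll d$, the smallest achievable suboptimality after $M$ batches is $\Theta(\min\{1,\log K\sqrt{d/(qB)}\})$ for *every* $M$ between $(\log_2K)/q$ and $\sqrt{d/\log K}$. Additional batches in this range are therefore useless, and the dependence on $\log K$ is linear rather than a square root. Below an explicit horizon, the minimax regret is $\Theta(\min\{T,\,(B/q)\log K+T\log K\sqrt{d/(qB)}\})$. Both rates hold for $q=1$ up to a factor $O(\sqrt{\log d})$. The lower bounds allow arbitrary adaptive quantizers and unlimited downlink communication.

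## 1 Introduction

In the model of [1], a learner prescribes a batch of $B$ arm pulls and a quantizer. An agent observes the $B$ rewards, reports one bit, and forgets what it saw. For $d\le K\le e^{O(d)}$ arms and horizon $T$, the bounds of [1] on the minimax regret are
$$\widetilde\Omega\Big(\min\big\{T,\ B\log K+\sqrt{dT\log K}\big\}\Big)\quad\text{and}\quad\widetilde O\Big(B\log K+d^{3/2}\sqrt B\,\log^{5/2}K+\sqrt{dT\log K}\Big).$$
A second algorithm in [1] settles the case $K=e^{\Omega(d)}$. For smaller action sets, the gap was left open.

The middle term of the upper bound is an initialization cost. The algorithm spends $\log_2K$ batches finding a *safe arm*, whose suboptimality is $\widetilde O(\log^{3/2}K\sqrt{d/B})$. It then plays mostly that arm for at least $d$ further batches. This raises two questions.

- **Can batches be pooled?** With unquantized feedback, $M$ batches improve the accuracy by a factor $\sqrt M$. Naming a good arm takes only $\log_2K$ bits, so counting bits does not rule out the same gain here.
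- **What is the right power of $\log K$?** A single agent can find an arm with suboptimality $O(\sqrt{d\log K/B})$. Passing the search from one agent to the next appears to cost more.

We answer both questions. Batches cannot be pooled until there are at least about $\sqrt{d/\log K}$ of them, and in that range the right power of $\log K$ is one.

Sections 1.1 and 1.2 cover earlier work and our contributions. Section 2 defines the model, and Section 3 states the results. Section 4 describes the hard instance and the algorithm. All proofs are in the appendices.

### 1.1 Related Work

**Bandits with Communication Constraints.** The model, the safe-arm tournament and the best previous bounds known to us are from [1]. Its communication lower bound counts the bits needed to name the best arm, so it says nothing once $\log K$ bits have arrived. Its stronger $\Omega(\min\{T,dB\})$ bound covers only algorithms that pull a single arm per batch. Quantization of individual rewards is studied in [2, 3], and total bit budgets for agents with memory in [4, 5].

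**Batched Bandits with Limited Memory.** Huang, Lyu, Zhu and Huang [6] showed that near-minimax regret forces a multi-armed bandit learner to acquire a linear number of bits about which arms are good. We borrow their idea of making a random half of the coordinates bad, and extend it to $K\gg d$ arms by hashing as in a Bloom filter [7]. This is used only to pass from identification to regret.

**Information-Constrained Inference.** Many lower bounds for distributed estimation and testing assume that the machines' samples are independent given the quantity to be learned [8, 9, 10]. Here the learner wants only an index, while all batches depend on one persistent $d$-dimensional parameter. Our proof adapts two known devices: stopping a computation at its first exceptional step, as in Raz [11], and bounding covering numbers by a mistake-bound argument, as in Zhang [12]. Our bounds require batches of size quadratic in $\log K$. This resembles the sample size of the replicable learner for finite classes in [13], but our algorithms need not be replicable.

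### 1.2 Contributions

- We prove a lower bound for safe-arm identification with arbitrary adaptive $q$-bit quantizers (Theorem 1), and a corresponding regret lower bound (Theorem 2).
- We give a matching upper bound under finite-variance noise (Theorem 3). For $q\ge\log d$, this determines the safe-arm accuracy and the short-horizon regret up to absolute constants.
- For $q=1$, we deduce that the lower bound of [1] is polynomially loose, both for large polynomial $K$ and for $K=\exp(d^\alpha)$ with any $0<\alpha<1$. For large polynomial $K$, the algorithm of [1] is near-optimal in part of the previously open range, and the exponents in its conditions for attaining $\widetilde O(B+\sqrt{dT})$ cannot be lowered.

## 2 Problem Setup

The learner knows an action set $\mathcal A\subset\mathbb R^d$ with at most $K$ elements. Pulling $A_t\in\mathcal A$ gives the reward $Y_t=\langle A_t,\theta\rangle+\xi_t$, where the $\xi_t$ are i.i.d. with mean zero and variance at most one. As in [1], the unknown $\theta$ satisfies $|\langle a,\theta\rangle|\le1$ for all $a\in\mathcal A$. Each batch proceeds as follows.

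1. Using the earlier messages and its own randomness, the learner selects $B$ arms and a measurable map $Q:\mathbb R^B\to\{0,1\}^q$.
2. The agent observes the $B$ rewards and returns their image under $Q$.

The gap of an arm is $\Delta_a=\max_{b\in\mathcal A}\langle b-a,\theta\rangle$. The regret at a horizon $T\ge B$ is $R_T=\sum_{t\le T}\Delta_{A_t}$. In *safe-arm identification*, the learner recommends an arm $\hat a$ after $M$ batches. The minimax values of the two problems are
$$\Delta^*_M=\sup_{\mathcal A}\,\inf_{\rm alg}\,\sup_{\theta,\,\rm noise}\mathbb E[\Delta_{\hat a}],\qquad R^*_T=\sup_{\mathcal A}\,\inf_{\rm alg}\,\sup_{\theta,\,\rm noise}\mathbb E[R_T].$$
Logarithms are natural unless marked otherwise, and we write
$$k=\log K,\qquad \ell=q+\log d.$$
The notation $O,\Omega,\Theta$ hides absolute constants. A tilde also hides powers of $\log d$ and $\log T$.

## 3 Main Results

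The lower bounds assume that
$$C\ell\le k\le d/C, \tag{1}$$
where $C$ is a sufficiently large absolute constant. For $q=1$, this covers all sizes from $d^{2C}$ to $e^{d/C}$. Both lower bounds use standard Gaussian noise and a single action set that depends only on $(d,K,q)$.

### 3.1 Lower Bounds

**Theorem 1 (Safe-Arm Lower Bound).** *Assume (1). For all $B\ge1$ and $1\le M\le d/(C\ell)$,*
$$\Delta^*_M=\Omega\left(\min\left\{1,\ k\sqrt{\frac d{\ell B}},\ \frac dM\sqrt{\frac k{\ell B}}\right\}\right).$$

The third term is at least the second when $M\le\sqrt{d/k}$. In that range, the bound does not depend on $M$.

**Theorem 2 (Regret Lower Bound).** *Assume (1), and let $T_0=\min\{T,\,dB/\ell\}$. For all $T\ge B\ge1$,*
$$R^*_T=\Omega\left(\min\left\{T_0,\ \ T_0\,k\sqrt{\frac d{\ell B}},\ \ \Big(\frac{d^2kBT_0}{\ell}\Big)^{1/3}\right\}\right).$$

### 3.2 Matching Upper Bounds

**Theorem 3 (Safe-Arm Upper Bound).** *Let $K\ge3$ and $1\le q\le\log_2K$. For every action set and every $B$, the algorithm of Section 4.2 uses $\lceil(\log_2K)/q\rceil$ batches and returns an arm with*
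$$\mathbb E[\Delta_{\hat a}]=O\Big(k\sqrt{d/(qB)}\Big).$$
*Playing $\hat a$ in all remaining rounds gives $\mathbb E[R_T]=O\big(Bk/q+Tk\sqrt{d/(qB)}\big)$.*

Combining the three theorems gives the following rates.

**Corollary 4 (Minimax Rates).** *Assume (1) and $q\ge\log d$.*

*(i) If $\lceil(\log_2K)/q\rceil\le M\le\sqrt{d/k}$, then*
$$\Delta^*_M=\Theta\left(\min\Big\{1,\ k\sqrt{d/(qB)}\Big\}\right).$$

*(ii) If $T\le dB/\ell$ and $T\le\max\{d\sqrt{kB/\ell},\ B(d\ell B)^{1/4}/k\}$, then*
$$R^*_T=\Theta\left(\min\Big\{T,\ \frac{Bk}q+Tk\sqrt{\frac d{qB}}\Big\}\right).$$

*For $1\le q<\log d$, both statements hold up to a factor $O(\sqrt{\log d})$.*

Part (i) is a consequence of the agent's lack of memory. An agent with memory could pool half of the batches and use the rest to spell out its empirical best arm. This would give a gap of $O(\sqrt{dk/(MB)})$ once $M\ge2\lceil(\log_2K)/q\rceil$.

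We now specialize to the setting of [1].

**Corollary 5 (One Bit per Batch).** *Let $q=1$ and let $d$ be large. In (i) and (ii), let $d^{2C}\le K\le\mathrm{poly}(d)$.*

*(i) If $T\le dB$ and $T\le\max\{d\sqrt B,\ d^{1/4}B^{5/4}\}$, then $R_T^*=\widetilde\Theta\big(\min\{T,\ B+T\sqrt{d/B}\}\big)$.*

*(ii) If $B\le d^3$ and $T\ge dB$, then $R^*_T=\widetilde\Omega(dB^{2/3})$.*

*(iii) If $k=\Theta(d^\alpha)$ for a fixed $0<\alpha<1$, $B=d$, and $T=\lfloor d^{(3+\alpha)/2}\rfloor$, then $R^*_T=\widetilde\Theta(T)$.*

The analysis in [1] shows that its $|\mathcal A|$-dependent algorithm attains the rate in (i). In that range, the slack was therefore in the lower bound. For example, at $B=d^{5/3}$ and $T=d^{7/3}$ the minimax regret is $\widetilde\Theta(d^2)$, while the earlier lower bound is of order $d^{5/3}$.

For polynomial $K$, [1] attains $\widetilde O(B+\sqrt{dT})$ under any one of the conditions $B=\Omega(d^3)$, $T=\Omega(d^2B)$ and $T=\Omega(d^5)$. Part (ii) shows that none of the exponents $3$, $2$, $5$ can be lowered by any algorithm. Indeed, for $0<\eta\le1$, $B=d^{3-\eta}$ and $T=d^{5-2\eta}$, the regret exceeds $B+\sqrt{dT}$ by a factor $\widetilde\Omega(d^{\eta/3})$.

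In (iii), the regret exceeds $Bk+\sqrt{dTk}$ by a factor $\widetilde\Omega(d^{(1-\alpha)/4})$.

**Remark 6 (Unit-norm parameters).** The instances behind Theorem 2 have bounded means, but $\|\theta\|_2$ is of order $\sqrt d$. The lower bounds of [1] hold in the smaller class with $\|a\|_2\le1$ and $\|\theta\|_2\le1$. In that class, Appendix C.2 gives
$$\Omega\Big(\min\Big\{T_0/\sqrt d,\ \ T_0k\sqrt{d/(\ell B)},\ \ (d^{3/2}kBT_0/\ell)^{1/3}\Big\}\Big).$$
For $q=1$, large polynomial $K$, $B=d^2$ and $T=d^3$, this is $\widetilde\Omega(d^{13/6})$, whereas $B+\sqrt{dT}=2d^2$.

### 3.3 Discussion and Open Problems

Our bounds do not match at every horizon. For large polynomial $K$, $B\le d^3$ and $T=dB$, the one-bit regret lies between $dB^{2/3}$ and $\min\{dB,\,d^{3/2}\sqrt B\}$ up to logarithms. In particular, we do not prove that the full $d^{3/2}\sqrt B$ term of [1] is necessary. We also do not know whether the rate in Corollary 4(i) persists beyond $\sqrt{d/k}$ batches. The constant $C$ has not been optimized.

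## 4 Hard Instance and Proposed Algorithm

### 4.1 The Hard Instance

Let $n=\lfloor d/2\rfloor$. Arm $i\in[K]$ is $a_i=(x_i,p_i)\in\mathbb R^{2n}$, padded with a zero if $d$ is odd. Its two parts are drawn independently, once and for all:

- $x_i\sim N(0,I_n/n)$;
- $p_i$ is the average of $\lfloor k/4\rfloor$ independent, uniformly random standard basis vectors of $\mathbb R^n$.

For parameters $0<2\varepsilon\le\beta\le1/2$, the prior is
$$\theta=\big(\varepsilon g/\sqrt k,\ -\beta\omega\big),\qquad g\sim N(0,I_n),\qquad\omega\sim\mathrm{Unif}\{0,1\}^n, \tag{2}$$
with $g$ and $\omega$ independent. Call arm $i$ *high* if $\langle x_i,g\rangle\ge\sqrt k/4$. Typically, only high arms have gap below $\varepsilon/4$.

Informally, a high arm is hard to find for the following reason. Suppose the learner outputs a high arm $x$, and move $g$ to $g-\delta x$ with $\delta\asymp\ell/\sqrt k$. This multiplies the prior density by $e^{\Omega(\ell)}$. If each transcript stayed about as likely after the move, the total probability would exceed one. The proof makes this precise in three steps.

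1. We project the move away from the few directions that have been measured accurately. The move is then almost undetectable if $x$ is a fresh Gaussian vector.
2. The arms are not fresh, since the quantizers may depend on them. However, a single batch is too noisy to resolve the move well. A covering argument then shows that all but $e^{O(\ell)}$ arms behave like fresh vectors.
3. The learner's output could be one of the exceptions. We charge this possibility to the first moment at which that arm becomes exceptional.

The conclusion is that the learner must measure a constant fraction of all directions accurately. The penalty $\omega$ makes these measurements cost order $\beta$ per pull until order $d$ bits have been received.

### 4.2 A Tournament with a Fixed Design

We use the tournament of [1], but with the same design in every round and with a clipped estimator in the spirit of [14, 15]. Work in the span of $\mathcal A$. By the Kiefer–Wolfowitz theorem [16, Theorem 21.1], there is a distribution $\rho$ on $\mathcal A$ such that $G=\sum_a\rho(a)aa^\top$ satisfies $a^\top G^{-1}a\le d$ for all $a\in\mathcal A$.

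Start with $\mathcal S=\mathcal A$, and repeat the following $\lceil(\log_2K)/q\rceil$ times.

1. Split $\mathcal S$ into at most $2^q$ nonempty groups, each of size at most $\lceil|\mathcal S|/2^q\rceil$.
2. Draw the batch's arms $A_1,\dots,A_B$ independently from $\rho$.
3. The agent computes $\hat\mu_a=\frac1B\sum_t\mathrm{clip}(a^\top G^{-1}A_tY_t)$ for $a\in\mathcal S$. Clipping is to $[-\tau,\tau]$, with $\tau=\sqrt{dB/k}$.
4. The agent reports a group containing a maximizer of $\hat\mu_a$, and that group replaces $\mathcal S$.

Output the single remaining arm. The analysis tracks $\mathbb E\max_{a\in\mathcal S}\hat\mu_a$ instead of the best true mean in $\mathcal S$. A round then costs only the fluctuation of the group maxima, which is smaller than the uniform estimation error by a factor of order $\sqrt{k/q}$.

## 5 Conclusion

Memoryless agents who send few bits cannot combine their samples for a polynomial number of batches, even after they have sent far more bits than are needed to name an arm. We determined the accuracy they can reach in that period, and with it the short-horizon minimax regret. The intermediate horizons described in Section 3.3 remain open.

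## References

[1] *Batched Stochastic Linear Bandits with 1-Bit Communication Constraints.* NeurIPS 2026. arXiv:2605.30976.

[2] O. Hanna, L. Yang, C. Fragouli. Solving multi-arm bandit using a few bits of communication. AISTATS 2022.

[3] K. Luong, D. T. Son, H. Ta, H. T. Tran, T. Q. Dam. Nearly optimal fixed-confidence best-arm identification with 1-bit feedback. arXiv:2610.02771, 2026.

[4] S. Salgia, Q. Zhao. Distributed linear bandits under communication constraints. ICML 2023.

[5] S. Amani, T. Lattimore, A. György, L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML 2023.

[6] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

[7] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.

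[8] Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS 2013.

[9] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS 2014.

[10] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

[11] R. Raz. A time-space lower bound for a large class of learning problems. FOCS 2017.

[12] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

[13] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.

[14] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

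[15] R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. ICML 2021.

[16] T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[18] M. Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 1996.

## Appendix A: Concentration and Smoothing Inequalities

Below, $Z$ is a standard Gaussian vector of the appropriate dimension. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma A.1** ([17, Theorem 5.6]). *If $f$ is $L$-Lipschitz and $s>0$, then $\mathbb P\big(f(Z)>\mathbb Ef(Z)+L\sqrt{2s}\big)\le e^{-s}$. In particular, $\mathbb P\big(\|HZ\|>\|H\|_F+\sqrt{2s}\,\|H\|\big)\le e^{-s}$ for every matrix $H$.*

**Lemma A.2** ([18, Theorem 1.4], in Bernstein form). *Let $X_1,\dots,X_B$ be independent, and let $\mathcal F$ be a finite class of functions bounded in absolute value by $\tau$. Suppose that $\mathbb E\max_{f\in\mathcal F}\sum_tf(X_t)^2\le v$, and let $W=\max_{f\in\mathcal F}\sum_tf(X_t)$. Then, for an absolute constant $C_0$ and all $s>0$,*
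$$\mathbb P(|W-\mathbb EW|\ge s)\le C_0\exp\Big(-\frac{s^2}{C_0(v+\tau s)}\Big).$$

The next lemma is standard. We call $\phi(z)=\mathbb E\,h(z+Z)$ the *smoothing* of $h$.

**Lemma A.3.** *If $h$ takes values in $(0,1]$, then $\|\nabla\phi\|\le1$ and $\|\nabla\log\phi\|^2\le2\log(1/\phi)$.*

*Proof.* We have $\nabla\phi(z)=\mathbb E[Z\,h(z+Z)]$, which gives the first bound. It also shows that $m=\nabla\log\phi(z)$ is the mean of a probability measure whose density relative to the standard Gaussian is at most $1/\phi(z)$. Jensen's inequality under that measure gives $e^{\|m\|^2}\le\mathbb E\,e^{\langle m,Z\rangle}/\phi(z)=e^{\|m\|^2/2}/\phi(z)$. ∎

## Appendix B: Gaussian Protocols Rarely Find a High Arm

In Appendices B and C we assume (1) and set $c=10^{-6}$. By taking $C$ large, we may treat $n$, $k$, $\ell$, $k/\ell$ and $n/k$ as larger than any fixed constant. We often use $2^qn\le e^\ell$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$, and let $\zeta\sim N(0,I_n/n)$.

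An *$M$-round Gaussian protocol* is a complete $2^q$-ary tree of depth $M$. Each internal node $u$ carries a matrix $X_u\in\mathbb R^{B\times n}$ and a measurable map $Q_u:\mathbb R^B\to\{0,1\}^q$. On input $g\in\mathbb R^n$, a run starts at the root and moves from $u$ to the child indexed by $Q_u(X_ug+Z)$, with a fresh $Z$ at each step. Put
$$V_u=X_u^\top X_u,\qquad S_v=\sum_{u\text{ strict ancestor of }v}V_u,\qquad\Lambda=\frac{cn}{M\ell}.$$
A node $v$ is *light* if $S_v$ has at most $cn$ eigenvalues above $\Lambda$. By monotonicity of eigenvalues, the ancestors of a light node are light.

**Proposition B.1.** *With probability at least $0.9$ over $x_1,\dots,x_K$, we have $\|x_i\|\le2$ for all $i$, and the following holds. Take any $M$-round Gaussian protocol with*
$$M\ell\le cn\qquad\text{and}\qquad\operatorname{tr}V_u\le cnk/\ell\ \text{ for all }u,$$
*and any labeling of its leaves by arms. For $g\sim N(0,I_n)$,*
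$$\mathbb P(\text{the run ends at a light leaf whose label is high})\le0.01.$$

### B.1 Few Arms Are Exceptional

Call $\Psi:\mathbb R^n\to\mathbb R$ *tame* if it has a representation
$$\Psi(x)=b+\langle w,x\rangle+\sum_{j=1}^J\log\phi_j(H_jx),\qquad J\le n,\quad\|w\|\le n,$$
with the following properties:

- **(T1)** Each $\phi_j$ is the smoothing of a function $h_j:\mathbb R^n\to[e^{-\ell},1]$.
- **(T2)** Each $H_j\in\mathbb R^{n\times n}$ satisfies $\|H_j\|_F+\sqrt{2k}\,\|H_j\|\le\sqrt{n\ell}$.
- **(T3)** $\mathbb E\Psi(\zeta)=0$, and $\Psi$ is $\ell\sqrt{n/(2k)}$-Lipschitz.

**Lemma B.2.** *With probability at least $0.9$, we have $\|x_i\|\le2$ for all $i$, and every tame $\Psi$ satisfies $\#\{i:\Psi(x_i)>2\ell\}\le e^{8\ell}$.*

*Proof.* Let $\eta=e^{-2\ell}$, and let $\mathcal B$ be the ball of radius $\sqrt\ell$ about the origin in $\mathbb R^n$.

**Part 1: Describing one smoothing.** Fix an $\eta$-net $\mathcal Z\subset\mathcal B$ with $|\mathcal Z|\le(3\sqrt\ell/\eta)^n$. Let $\phi$ be the smoothing of a function $h$ as in (T1). In $L^2(\gamma)$ we have $\phi(z)=\langle h,L_z\rangle$, where $L_z(y)=e^{\langle z,y\rangle-\|z\|^2/2}$. For $z\in\mathcal B$, we have $\|L_z\|_{L^2}^2=e^{\|z\|^2}\le e^\ell$.

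Start from $\hat h=0$. While some $z\in\mathcal Z$ has $|\langle h-\hat h,L_z\rangle|>\eta$, add $\pm\eta e^{-\ell}L_z$ to $\hat h$, with the sign of that inner product. Each step lowers $\|h-\hat h\|_{L^2}^2$ by at least $2\eta^2e^{-\ell}-\eta^2e^{-\ell}=e^{-5\ell}$. Since $\|h\|_{L^2}\le1$, the process stops within $e^{5\ell}$ steps.

The final $\hat h$ therefore lies in a fixed set of size at most $(2|\mathcal Z|+1)^{e^{5\ell}}\le\exp(3n\ell e^{5\ell})$. Two smoothings with the same $\hat h$ differ by at most $2\eta$ on $\mathcal Z$. By Lemma A.3, they differ by at most $4\eta$ on $\mathcal B$.

**Part 2: Describing a tame function.** Fix a representation of each tame function. Its *description* consists of $J$, the functions $\hat h_j$, and the entries of $b$, $w$ and the $H_j$ rounded down to multiples of $\eta/n$. These entries have absolute value at most $n^2$; for $b$ this follows from $\mathbb E\Psi(\zeta)=0$. The logarithm of the number of descriptions is at most
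$$3n^2\ell e^{5\ell}+O(n^3\ell)\le e^{8\ell}.$$

For each description that occurs, fix one tame representative $\Psi'$, with data $\phi'_j$ and $H'_j$. Define
$$E'=\{x:\Psi'(x)>\ell\ \text{ or }\ H'_jx\notin\mathcal B\text{ for some }j\}.$$
By (T2), (T3) and Lemma A.1, $\mathbb P(\zeta\in E')\le(n+1)e^{-k}$.

Let $\Psi$ have the same description as $\Psi'$, and let $x\notin E'$ satisfy $\|x\|\le2$. Since $\|H_j-H_j'\|\le\eta$,
$$|\phi_j(H_jx)-\phi'_j(H'_jx)|\le\|(H_j-H'_j)x\|+4\eta\le6\eta.$$
Both values are at least $e^{-\ell}$, so $|\Psi(x)-\Psi'(x)|\le3\eta+6n\eta e^\ell\le7$. Hence $\Psi(x)\le2\ell$.

**Part 3: Union bound.** Let $N=\lceil e^{8\ell}\rceil$. A given set $E'$ contains $N$ or more of the $x_i$ with probability at most $(e(n+1)/N)^N\le e^{-2N}$. There are at most $e^N$ such sets. Also, $\mathbb P(\max_i\|x_i\|>2)\le Ke^{-n/2}$ by Lemma A.1. The total failure probability is below $0.1$. ∎

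### B.2 Proof of Proposition B.1

Fix vectors $x_i$ satisfying the conclusion of Lemma B.2, a protocol, and a labeling. Set
$$\delta=68\,\ell/\sqrt k,\qquad\text{so that}\qquad\delta\sqrt k/4=17\ell\quad\text{and}\quad\delta^2\le\ell\le cn.$$

**Part 1: Perturbing the messages.** Independently replace each message, with probability $1/n$, by a uniformly random one. This changes the run with probability at most $M/n\le c$. From now on we analyze the modified protocol.

Each edge out of $u$ now has probability $\mathbb E\,h(X_ug+Z)$ for some $h$ with values in $[e^{-\ell},1]$. Let $F_v(g)$ be the probability of reaching $v$, which is the product of the edge probabilities. At each depth, $\sum_vF_v(g)=1$. Stacking the matrices along the path to $v$ and applying Lemma A.3 gives
$$|\log F_v(g)-\log F_v(g')|\le\sqrt{2M\ell}\,\|S_v^{1/2}(g-g')\|. \tag{3}$$

**Part 2: Checkpoints.** Let $P_v$ be the orthogonal projection onto the eigenspaces of $S_v$ with eigenvalue at most $\Lambda$. All children $v$ of a node $u$ have the same $S_v$. Write $P_u^+$ for their common projection.

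An internal node $u$ has $n+1$ *checkpoints* $(u,\Pi)$, given by
$$\Pi=(1-j/n)P_u+(j/n)P_u^+,\qquad j=0,\dots,n.$$
A leaf $v$ has the single checkpoint $(v,P_v)$, with $j=0$. The *stage* of a checkpoint is the pair (depth, $j$). There are $M(n+1)+1\le e^{2\ell}$ stages. A run passes one checkpoint of each stage, in lexicographic order.

Since $S_u\preceq S_v$ for each child $v$ of $u$, every checkpoint $(v,\Pi)$ satisfies
$$0\preceq\Pi\preceq I,\qquad\|S_v^{1/2}\Pi\|\le\sqrt\Lambda. \tag{4}$$
For a checkpoint $\kappa=(v,\Pi)$ and $y\in\mathbb R^n$, define
$$\bar F_\kappa(y)=\exp\mathbb E\log F_v(y+\delta\Pi\zeta),\qquad\Psi_{\kappa,y}(x)=\delta\langle x,(I-\Pi)y\rangle+\log\frac{F_v(y+\delta\Pi x)}{\bar F_\kappa(y)}.$$
Given the input $g$, the *base point* of arm $i$ at $\kappa$ is $y=g-\delta\Pi x_i$, and its *score* is $\Psi_{\kappa,y}(x_i)$.

**Part 3: Three estimates.**

*(a) Total mass.* For each stage,
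$$\sum_{\kappa\text{ of that stage}}\int\gamma(y)\bar F_\kappa(y)\,dy\le e^\ell. \tag{5}$$
By Jensen's inequality, the integral for $\kappa=(v,\Pi)$ is at most $\mathbb EF_v(Z+\delta\Pi\zeta)$. The covariance of $Z+\delta\Pi\zeta$ lies between $I$ and $(1+\delta^2/n)I$. Its density is therefore at most $(1+\delta^2/n)^{n/2}\le e^\ell$ times the density of $N(0,(1+\delta^2/n)I)$. The latter does not depend on $\kappa$, so (5) follows from $\sum_vF_v=1$.

*(b) Change of measure.* If arm $i$ is high and has base point $y$ at $\kappa=(v,\Pi)$, then
$$\gamma(g)F_v(g)\le\exp\big(\Psi_{\kappa,y}(x_i)-15\ell\big)\,\gamma(y)\bar F_\kappa(y). \tag{6}$$
To see this, write $x=x_i$ and expand $g=y+\delta\Pi x$ to obtain
$$\gamma(g)\,e^{\delta\langle x,g\rangle}=\gamma(y)\exp\Big(\delta\langle x,(I-\Pi)y\rangle+\delta^2\big(\langle x,\Pi x\rangle-\tfrac12\|\Pi x\|^2\big)\Big).$$
The last term in the exponent is at most $\delta^2\|x\|^2/2\le2\ell$. Since the arm is high, $\delta\langle x,g\rangle\ge17\ell$. Multiplying by $F_v(g)$ gives (6).

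*(c) Tameness.* If $\|(I-\Pi)y\|\le5\sqrt{cn}$, then $\Psi_{\kappa,y}$ is tame.

Consider an edge out of $u$ on the path to $v$. Append zero rows to $X_u$ if $B<n$. Take the polar decomposition $\delta X_u\Pi=OH$, where $O^\top O=I_n$ and $H=\delta(\Pi V_u\Pi)^{1/2}$. At the input $y+\delta\Pi x$, the edge probability is $\mathbb E\,h(X_uy+OHx+Z)$. Averaging first over the component of $Z$ orthogonal to the range of $O$ expresses it as $\phi(Hx)$, with $\phi$ as in (T1).

Next, the trace assumption, $V_u\preceq S_v$ and (4) give
$$\|H\|_F^2\le\delta^2\operatorname{tr}V_u\le68^2cn\ell,\qquad k\|H\|^2\le k\delta^2\Lambda\le68^2cn\ell.$$
These imply (T2). The linear coefficient $w=\delta(I-\Pi)y$ has norm at most $5cn\le n$. The definition of $\bar F_\kappa$ gives $\mathbb E\Psi_{\kappa,y}(\zeta)=0$. By (3) and (4), the Lipschitz constant is at most
$$5\delta\sqrt{cn}+\delta\sqrt{2M\ell\Lambda}\le7\delta\sqrt{cn}\le\ell\sqrt{n/(2k)}.$$
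This proves (T3).

**Part 4: Scores rise slowly.** Call $g$ *regular* if $\|(I-P_v)g\|\le3\sqrt{cn}$ for every light node $v$. There are at most $e^{M\ell}\le e^{cn}$ nodes, and $I-P_v$ has rank at most $cn$ when $v$ is light. By Lemma A.1 with $s=2cn$, the input is regular with probability at least $1-e^{-cn}$.

Suppose that $g$ is regular, and fix a path to a light leaf and an arm $x=x_i$. At every checkpoint on the path, the base point satisfies
$$\|(I-\Pi)y\|\le3\sqrt{cn}+2\delta\le5\sqrt{cn}. \tag{7}$$
The score at $(u,\Pi)$ equals
$$\delta\langle x,(I-\Pi)g\rangle-\delta^2\langle x,(\Pi-\Pi^2)x\rangle+\log F_u(g)-\mathbb E\log F_u\big(g+\delta\Pi(\zeta-x)\big). \tag{8}$$
It is zero at the first checkpoint, where $\Pi=I$ and $F_u\equiv1$. We claim that it rises by at most $\ell$ from one checkpoint to the next. There are two kinds of steps.

- *From $(u,P_u^+)$ to the first checkpoint of a child.* Here $\Pi$ is unchanged, and $F_u$ is multiplied by a function with values in $[e^{-\ell},1]$. So (8) rises by at most $\ell$.
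- *Between consecutive checkpoints of $u$.* Here $\Pi$ changes by $D=(P_u^+-P_u)/n$. We have $\|D\|\le1/n$, $\|Dg\|\le6\sqrt{cn}/n$ and $\|S_u^{1/2}D\|\le2\sqrt\Lambda/n$. The first two terms of (8) each change by at most $12c$. By (3) and $\mathbb E\|\zeta-x\|\le3$, the last term changes by at most $9c$. The total is less than $\ell$.

**Part 5: Conclusion.** Suppose that $g$ is regular and that the run ends at a light leaf with a high label. By Part 4, at least one of the following events occurs.

*Event 1: the label is high, and its score at the leaf is at most $2\ell$.* For each leaf, apply (6) to its label and substitute $y$ for $g$ in the integral. This substitution is a translation. Summing over leaves and using (5), the event has probability at most $e^{2\ell-15\ell}e^\ell=e^{-12\ell}$.

*Event 2: at some checkpoint of the run, some high arm satisfies (7) and has score in $(2\ell,3\ell]$.* Take a union bound over checkpoints $\kappa=(v,\Pi)$ and arms, and make the same substitution in each term. By (6), the probability is at most
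$$e^{3\ell-15\ell}\sum_\kappa\int_{\|(I-\Pi)y\|\le5\sqrt{cn}}\gamma(y)\bar F_\kappa(y)\;\#\{i:\Psi_{\kappa,y}(x_i)>2\ell\}\,dy.$$
By estimate (c) and Lemma B.2, the count is at most $e^{8\ell}$. Applying (5) to each of the at most $e^{2\ell}$ stages bounds the probability by $e^{-12\ell+8\ell+\ell+2\ell}=e^{-\ell}$.

For the original protocol, the probability in the proposition is therefore at most $c+e^{-cn}+e^{-12\ell}+e^{-\ell}\le0.01$. ∎

## Appendix C: Proofs of Lower Bounds

Let $r=\lfloor e^{-22}n\rfloor$. For $U\subset[n]$, say that $U$ *covers* arm $i$ if $\sum_{j\in U}p_i(j)>1/2$. Let $\mathcal E$ be the event that all of the following hold:

- $\|g\|^2\le1.1n$;
- $\max_i|\langle x_i,g\rangle|\le2\sqrt k$;
- some arm has $\langle p_i,\omega\rangle=0$ and $\langle x_i,g\rangle\ge\sqrt k/2$.

**Lemma C.1.** *Some realization of the arms in Section 4.1 has the following properties:*

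*(i) the conclusion of Proposition B.1 holds;*

*(ii) every set of $r$ coordinates covers at most $2n/k$ arms;*

*(iii) $\mathbb P_{g,\omega}(\mathcal E)\ge0.99$.*

*Proof.* Property (i) fails with probability at most $0.1$.

For (ii), a fixed set of $r$ coordinates covers a fixed arm with probability at most $(2\sqrt{r/n})^{\lfloor k/4\rfloor}\le e^{-2k}$. It therefore covers more than $2n/k$ arms with probability at most $(Ke^{-2k})^{2n/k}=e^{-2n}$. There are at most $2^n$ sets, so (ii) fails with probability at most $e^{-n}$.

For (iii), with probability $1-e^{-\Omega(n)}$ we have $\|g\|^2/n\in[0.9,1.1]$ and $\omega$ has at least $n/e$ zeros. Condition on such a pair $(g,\omega)$, and consider the randomness of the arms. The values $\langle x_i,g\rangle$ are i.i.d. $N(0,\|g\|^2/n)$, so the second condition of $\mathcal E$ fails with probability at most $2Ke^{-4k/2.2}\le2e^{-0.8k}$. Each arm independently meets the third condition with probability at least $e^{-k/4}\cdot e^{-k/4}$. That condition therefore fails with probability at most $\exp(-e^{k/2})$.

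The joint probability of $\mathcal E^c$ is thus below $10^{-3}$. By Markov's inequality, (iii) fails with probability at most $0.1$. The three failure probabilities sum to less than one. ∎

Fix this action set and use the prior (2). On $\mathcal E$, all means lie in $[-1,1]$ and the best mean is at least $\varepsilon/2$. Hence, on $\mathcal E$,
$$\Delta_{a_i}\ge\varepsilon/4\ \text{ if arm }i\text{ is not high},\qquad\Delta_{a_i}\ge\beta\langle p_i,\omega\rangle-2\varepsilon\ \text{ for all }i. \tag{9}$$
Losses are nonnegative, so it suffices to bound from below the prior expectation of the loss restricted to $\mathcal E$. By conditioning on the algorithm's randomness, we may assume that it is deterministic.

Given $\omega$, the first $M$ batches form a Gaussian protocol with input $g$. The rows of $X_u$ are $\varepsilon x_i^\top/\sqrt k$ for the arms pulled at $u$, and the offsets $-\beta\langle p_i,\omega\rangle$ are absorbed into $Q_u$. We have $\operatorname{tr}V_u\le4B\varepsilon^2/k$. So Proposition B.1 applies whenever
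$$M\le\frac d{C\ell}\qquad\text{and}\qquad\varepsilon\le\frac k2\sqrt{\frac{cn}{\ell B}}. \tag{10}$$

### C.1 Proof of Theorem 1 (Safe-Arm Lower Bound)

Take $\beta=1/2$ and
$$\varepsilon=\min\left\{\frac14,\ \frac k2\sqrt{\frac{cn}{\ell B}},\ \frac{cn}{2M}\sqrt{\frac k{\ell B}}\right\}.$$
Every leaf has $\operatorname{tr}S_v\le4MB\varepsilon^2/k\le cn\Lambda$, so every leaf is light. By Proposition B.1, the recommended arm is high with probability at most $0.01$. Therefore, with probability at least $0.98$, the event $\mathcal E$ holds and $\Delta_{\hat a}\ge\varepsilon/4$ by (9). ∎

### C.2 Proof of Theorem 2 (Regret Lower Bound) and Remark 6

Let $M=\min\{\lfloor T/B\rfloor,\lfloor d/(C\ell)\rfloor\}\ge1$ and $T_1=MB$, so that $T_1=\Theta(T_0)$. We bound $R_{T_1}\le R_T$ from below. For $\beta\in(0,1/2]$, set
$$\varepsilon=\min\left\{\frac\beta2,\ \frac k2\sqrt{\frac{cn}{\ell B}},\ \Big(\frac{c^2n^2k\beta}{192\,M\ell T_1}\Big)^{1/3}\right\}.$$
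Then (10) holds. Let $i_t$ be the index of the arm pulled in round $t$.

**Part 1: Few arms avoid the penalty.** Each of the $2^{qM}$ leaves determines the sequence $(i_t)_{t\le T_1}$, and hence the weights $W_j=\sum_{t\le T_1}p_{i_t}(j)$. For a fixed leaf, these do not depend on $\omega$. Relabel the coordinates so that $W_1\ge\dots\ge W_n$, and put $W_{n+1}=0$ and $U=\{1,\dots,r\}$.

By Hoeffding's inequality, $\mathbb P(\omega_1+\dots+\omega_j<j/4)\le e^{-j/8}$. Let $\mathcal E'$ be the event that, for every leaf in its own ordering, $\omega_1+\dots+\omega_j\ge j/4$ for all $j\ge r$. It fails with probability at most $2^{qM}ne^{-r/8}\le e^{M\ell-r/8}\le0.01$.

On $\mathcal E'$, summation by parts at the realized leaf gives
$$\sum_{t\le T_1}\langle p_{i_t},\omega\rangle=\sum_jW_j\omega_j\ge\frac14\sum_{j\ge r}j\,(W_j-W_{j+1})\ge\frac14\sum_{j>r}W_j\ge\frac{T'}8, \tag{11}$$
where $T'$ is the number of pulls of arms not covered by $U$.

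**Part 2: Small regret forces a light leaf.** Suppose that $\mathcal E\cap\mathcal E'$ holds and $R_{T_1}\le\varepsilon T_1$. Then (9) and (11) give $T'\le24\varepsilon T_1/\beta$.

The covered arms contribute to $S_v$ a matrix of rank at most $2n/k\le cn/2$. The other arms contribute a positive semidefinite matrix of trace at most
$$\frac{4\varepsilon^2T'}k\le\frac{96\,\varepsilon^3T_1}{k\beta}\le\frac{cn\Lambda}2.$$
By Weyl's inequality, $S_v$ has at most $cn$ eigenvalues above $\Lambda$. So the realized leaf is light.

**Part 3: A light leaf forces large regret.** For each $t\le T_1$, apply Proposition B.1 with the labeling $i_t$. By Markov's inequality, the probability that the leaf is light and more than $T_1/2$ pulls are high is at most $0.02$. If $\mathcal E$ holds and at most $T_1/2$ pulls are high, then (9) gives $R_{T_1}\ge\varepsilon T_1/8$.

Combining the three parts, with probability at least $0.96$ the event $\mathcal E$ holds and $R_{T_1}\ge\varepsilon T_1/8$. Substituting $M=T_1/B$, the worst-case expected regret is
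$$\Omega\Big(\min\Big\{\beta T_0,\ \ T_0k\sqrt{d/(\ell B)},\ \ (\beta d^2kBT_0/\ell)^{1/3}\Big\}\Big).$$
Taking $\beta=1/2$ proves Theorem 2.

For Remark 6, take $\beta=1/\sqrt{5d}$. We have $\|a_i\|^2\le5$, and on $\mathcal E$ we have $\|\theta\|^2\le2n\beta^2\le1/5$. Dividing the arms by $\sqrt5$ and multiplying $\theta$ by $\sqrt5$ puts both in the unit ball and leaves the rewards unchanged. ∎

## Appendix D: Proof of Theorem 3 (Safe-Arm Upper Bound)

Write $\mu_a=\langle a,\theta\rangle$ and $\nu=\sqrt{d/B}$. Let $U_{a,t}=a^\top G^{-1}A_tY_t$, and let $\bar U_{a,t}$ be its clipped value.

**Part 1: Bias.** We have $\mathbb EU_{a,t}=\mu_a$. Since $\mathbb E[Y_t^2\mid A_t]\le2$, we also have $\mathbb EU_{a,t}^2\le2a^\top G^{-1}a\le2d$. Hence
$$|\mathbb E\hat\mu_a-\mu_a|\le2d/\tau=2\nu\sqrt k. \tag{12}$$

**Part 2: Fluctuation of maxima.** By Jensen's inequality and the bound $e^z\le1+2z$ on $[0,1]$,
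$$\mathbb E\max_a\sum_t\frac{\bar U_{a,t}^2}{\tau^2}\le\log\sum_a\mathbb E\exp\Big(\sum_t\frac{\bar U_{a,t}^2}{\tau^2}\Big)\le k+\frac{4dB}{\tau^2}=5k.$$
For nonempty $\mathcal S\subseteq\mathcal A$, let $m_{\mathcal S}=\max_{a\in\mathcal S}\hat\mu_a$ and $\Phi(\mathcal S)=\mathbb E\,m_{\mathcal S}$. The function $\Phi$ is the same in every round, because the design is fixed. Lemma A.2 with $v=5dB$ gives
$$\mathbb P\big(|m_{\mathcal S}-\Phi(\mathcal S)|\ge\nu s\big)\le C_0\exp\Big(-\frac{s^2}{C_0(5+s/\sqrt k)}\Big).$$
For any family of at most $2^q$ sets $\mathcal S_j$, a union bound and integration yield
$$\mathbb E\max_j|m_{\mathcal S_j}-\Phi(\mathcal S_j)|=O\big(\nu(\sqrt q+q/\sqrt k)\big)=O(\nu\sqrt q). \tag{13}$$

**Part 3: Telescoping.** Condition on the current set $\mathcal S$ and its partition, and let $\mathcal S'$ be the reported group. Since $m_{\mathcal S'}=m_{\mathcal S}$, (13) gives
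$$\Phi(\mathcal S)=\mathbb E\,m_{\mathcal S'}\le\mathbb E\,\Phi(\mathcal S')+O(\nu\sqrt q).$$
Summing over the $O(k/q)$ rounds gives $\Phi(\mathcal A)\le\mathbb E\,\Phi(\{\hat a\})+O(\nu k/\sqrt q)$.

By (12), $\Phi(\mathcal A)\ge\max_a\mu_a-2\nu\sqrt k$, and $\Phi(\{a\})\le\mu_a+2\nu\sqrt k$ for every $a$. Therefore $\mathbb E[\Delta_{\hat a}]=O(\nu k/\sqrt q)$. The regret bound follows because each tournament batch costs at most $2B$. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 4.** We have $\ell\le2q$ when $q\ge\log d$, and $\ell/q\le1+\log d$ in general.

For (i), the conditions $M\le\sqrt{d/k}$ and (1) give $M\ell\le\sqrt{dk}/C\le d/C$. So Theorem 1 applies, and its third term is at least its second. The upper bound follows from Theorem 3 and $\Delta_{\hat a}\le2$.

For (ii), we have $T_0=T$. The third term of Theorem 2 is at least the first exactly when $T\le d\sqrt{kB/\ell}$. It is at least the second exactly when $T\le B(d\ell B)^{1/4}/k$. In either case,
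$$R^*_T=\Omega\big(\min\{T,\ Tk\sqrt{d/(\ell B)}\}\big).$$
The $q$-bit lower bound of [1] states that $R^*_T=\Omega(\min\{T,\ B+(B/q)\min\{d,k\}\})$ for $K\ge16$. Taking the larger of these two bounds gives the claimed lower bound. The upper bound follows from Theorem 3 and $R_T\le2T$. ∎

**Corollary 5.** In (i) and (ii), both $k$ and $\ell$ are of order $\log d$. With $T_2=\min\{T,dB\}$, Theorem 2 becomes
$$R^*_T=\widetilde\Omega\Big(\min\big\{T_2,\ T_2\sqrt{d/B},\ (d^2BT_2)^{1/3}\big\}\Big).$$
Part (i) now follows as in Corollary 4(ii). In (ii), the three terms are $dB$, $d^{3/2}\sqrt B$ and $dB^{2/3}$, and the last is the smallest when $B\le d^3$.

In (iii), condition (1) holds and $T_0=T$ for large $d$. The second term of Theorem 2 is at least $T$, and the third is $\Theta(T/\ell^{1/3})$. The matching upper bound is $R_T\le2T$. ∎
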